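# Polyhedricity under Infinitely Many Linear Constraints: Networks, Transport Polytopes, and a Threshold at $p=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study intersections of sets with pointwise bounds in $L^p$ (finite measure, $1\le p<\infty$) with affine subspaces of infinite codimension. We characterize the subspaces for which all these intersections have the expected tangent cone, and show that the intersections are then polyhedric. The criterion holds for flows on absolutely continuous networks. In particular, every set of transport densities with two marginals and arbitrary bounds is polyhedric. With more marginals a threshold appears: for $k\ge2$, the set of non-negative functions in $L^p([0,1]^k)$ with uniform marginals is polyhedric if and only if $k=2$ or $p\ge2$. As a consequence, the quadratically regularized optimal transport plan is directionally differentiable at every cost in $L^2$, provided that there are two marginals or that the marginal densities are bounded away from zero. Without this proviso, differentiability can fail.

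**Keywords:** Polyhedricity, transport polytope, network flow, directional differentiability, second-order conditions.

**2020 Mathematics Subject Classification:** 49K40, 49Q22, 46N10, 90C31.

## 1. Introduction

Polyhedricity goes back to Mignot [15] and Haraux [10]. It yields directional derivatives of projections, strong stationarity, and second-order conditions without a gap. Wachsmuth [18] proved that a set with bounds in a suitable vector lattice stays polyhedric when it is cut by finitely many hyperplanes and half-spaces. He also showed that a two-dimensional subspace of $L^2(0,1)$ can destroy polyhedricity, and he asked for further results on intersections. Finitely many nonlinear constraints are treated in [19], and further negative results are given in [6].

Many feasible sets involve a continuum of linear constraints. Examples are prescribed marginals, flow conservation at every node, and martingale conditions. The usual constraint qualifications fail here. For instance, at a non-negative density with uniform marginals, every radial direction of the non-negative cone has marginals that are bounded from below. Hence the preimage rule [18, Lemma 3.3] does not apply. We address such constraints in $L^p$, for a finite measure and $1\le p<\infty$, and obtain three main results.

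1. **A characterization** (Theorem 3.4). For a closed subspace $L$, the formula $\mathcal T_{K\cap(u+L)}(u)=\mathcal T_K(u)\cap L$ holds for all sets with bounds $K$ and all $u\in K$ if and only if $L$ has a conformal decomposition property. All these intersections are then polyhedric. Once a slack variable is admitted, the property is also necessary for polyhedricity for all bounds and, if $p=2$, for directional differentiability of all the projections.

2. **Networks** (Theorem 4.1). The property holds for the circulations of every network whose edge measure is absolutely continuous with respect to a product measure. Thus two-marginal transport polytopes are polyhedric for all $p$, all marginals and all capacities.

3. **Several marginals** (Theorems 5.1 and 5.4). With three or more marginals, the property fails on the unit cube. Nevertheless, the set of non-negative densities with prescribed marginals is polyhedric if $p\ge2$ and the marginals are bounded away from zero. Neither hypothesis can be dropped, and a capacity constraint can destroy the conclusion.

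All positive results give $n$-polyhedricity for every $n$, so finitely many further linear constraints may be added by [18, Lemma 4.4]. In Section 6 we apply them to regularized transport and to optimality conditions. No Lagrange multipliers for the linear constraints are needed.

Let us indicate the earlier ideas on which we draw. The approximation property (2) below, and its use for finitely many hyperplanes, come from [18, Section 4.2]. Conformal decompositions in $\mathbb R^N$ are due to Rockafellar [16], and flows on measurable spaces were studied by Lovász [14]. The dual condition in Theorem 3.4 is modelled on the absence of arbitrage [7], and Proposition 4.3 is a variant of a density theorem of Kabanov and Stricker [11]. Preorders and their classes are used in transport theory in [1, 2], and limits of sums $f(x_1)+g(x_2)$ are studied in [4]. A Fredholm argument for several marginals, with a kernel bounded from above and away from zero, appears in [5]. Our counterexample exploits that the expectation of a sum of three non-integrable random variables is not determined by their laws [17]; compare also the universality of three-way transportation polytopes [8].

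Transport with capacities and with quadratic regularization is treated in [12] and [13], respectively. The linearizations of the latter problem that we know of, such as [9], work with dual potentials under regularity assumptions on the data. We are not aware of earlier polyhedricity results for infinite-dimensional transport polytopes.

## 2. Notation

Throughout, $(\Omega,\Sigma,m)$ is a finite measure space and $1\le p<\infty$. We write $L^p=L^p(m)$ and identify its dual with $L^{p'}$. Relations between functions hold almost everywhere. An *exhaustion* is an increasing sequence of measurable sets whose union has full measure.

For a closed convex set $C$ and $u\in C$, the radial and tangent cones are $\mathcal R_C(u)=\operatorname{cone}(C-u)$ and $\mathcal T_C(u)=\operatorname{cl}\mathcal R_C(u)$. For $\lambda$ in the polar cone $\mathcal T_C(u)^\circ$, the critical cone is $\mathcal K_C(u,\lambda)=\mathcal T_C(u)\cap\lambda^\perp$. Following [18], $C$ is *$n$-polyhedric* at $u$ if
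$$\mathcal T_C(u)\cap\bigcap_{i=1}^n\mu_i^\perp=\operatorname{cl}\Big(\mathcal R_C(u)\cap\bigcap_{i=1}^n\mu_i^\perp\Big)\qquad\text{for all }\mu_1,\dots,\mu_n\in L^{p'}.$$
It is *polyhedric* at $u$ if this holds for $n=1$ and all $\mu_1\in\mathcal T_C(u)^\circ$. If no point is named, the property is meant at every point of $C$.

A *set with bounds* is a non-empty set $K=\{y\in L^p\mid a\le y\le b\}$ with measurable $a,b\colon\Omega\to[-\infty,\infty]$. Its tangent cone is
$$\mathcal T_K(u)=\{v\in L^p\mid v\ge0\text{ on }\{u=a\},\ v\le0\text{ on }\{u=b\}\}.$$
Indeed, for every $v$ in the right-hand side, the sets
$$E_n=\{a\le u+v/n\le b\}\tag{1}$$
form an exhaustion, and $v1_{E_n}\in\mathcal R_K(u)$.

## 3. Intersections with closed subspaces

### 3.1. Regular pairs

**Definition 3.1.** Let $K$ be a set with bounds, $L\subset L^p$ a closed subspace and $u\in K$. Put $R=\mathcal R_K(u)\cap L$ and $T=\mathcal T_K(u)\cap L$. The pair $(K,L)$ is *regular* at $u$ if
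$$v\in\operatorname{cl}\big(R\cap(v-T)\big)\qquad\text{for all }v\in T.\tag{2}$$

The next lemma rearranges the argument of [18, Lemma 4.1 and Theorem 4.18].

**Lemma 3.2.** *Let $(K,L)$ be regular at $u$. Then $(K,L\cap\mu^\perp)$ is regular at $u$ for every $\mu\in L^{p'}$. Moreover, $C=K\cap(u+L)$ satisfies $\mathcal T_C(u)=\mathcal T_K(u)\cap L$ and is $n$-polyhedric at $u$ for every $n$.*

*Proof.* Let $v\in T\cap\mu^\perp$ and consider the convex set $D=R\cap(v-T)$. We must show $v\in\operatorname{cl}(D\cap\mu^\perp)$. This is clear if $\mu$ vanishes on $D$.

Otherwise, take $w\in D$ with $\langle\mu,w\rangle\ne0$. By (2), the element $v-w\in T$ is a limit of elements of $R\cap(v-w-T)\subset D$. So there is $w'\in D$ for which $\langle\mu,w'\rangle$ has the opposite sign. Choose $v_j\in D$ with $v_j\to v$. Since $\langle\mu,v_j\rangle\to0$, a convex combination of $v_j$ with $w$ or $w'$ lies in $\mu^\perp$, with the weight of $v_j$ tending to one. This proves the first claim.

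Finally, $\mathcal R_C(u)=R$, and (2) gives $\operatorname{cl}R=T$. The same holds for $L\cap\mu_1^\perp\cap\dots\cap\mu_n^\perp$ by induction, which is $n$-polyhedricity. □

### 3.2. A characterization

**Definition 3.3.** Let $L\subset L^p$ be a closed subspace. A *piece* of $v\in L$ is an element of $L$ of the form $\theta v$ with measurable $0\le\theta\le1$. Given an exhaustion $\{E_n\}$, a piece is *local* if it vanishes outside some $E_n$. The space $L$ has the *conformal decomposition property* (CDP) if, for every exhaustion, every $v\in L$ is the sum of a sequence of local pieces of $v$.

No cancellation occurs in such a series. Hence it converges both pointwise and in $L^p$, and its partial sums are local pieces.

**Theorem 3.4.** *Let $M\subset L^{p'}$ be a subspace and $L=\{v\in L^p\mid\int hv\,dm=0\ \forall h\in M\}$. The following are equivalent.*

(a) *$L$ has the CDP.*

(b) *For every exhaustion, every non-zero $v\in L$ has a non-zero local piece.*

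(c) *If $v\in L$, $h_n\in M$ and $h_nv\to+\infty$ a.e. on $\{v\neq0\}$, then $v=0$.*

(d) *$(K,L)$ is regular at $u$ for all sets with bounds $K$ and all $u\in K$.*

(e) *$\mathcal T_{K\cap(u+L)}(u)=\mathcal T_K(u)\cap L$ for all sets with bounds $K$ and all $u\in K$.*

(f) *For all sets with bounds $K_1,K_2$ and all $w\in L^p$, the set*
$$\hat C=\{(y,z)\in K_1\times K_2\mid y+z\in w+L\}$$
*is polyhedric.*

*If $p=2$, these conditions are also equivalent to:*

(g) *The metric projection onto every non-empty set $\hat C$ as in* (f) *is directionally differentiable everywhere.*

*Proof.* (c)⇒(b). Suppose that $v\neq0$ has no non-zero local piece. We claim that $|v|$ lies in the closure of the cone $\{hv-f\mid h\in M,\ f\ge0\}$ in $L^1(E_n)$. If not, separation gives $\theta\in L^\infty$, vanishing outside $E_n$, with
$$\theta\ge0,\qquad\int\theta hv\,dm=0\quad\forall h\in M,\qquad\int\theta|v|\,dm>0.$$
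A multiple of $\theta v$ is then a non-zero local piece, which proves the claim. So there are $h_n\in M$ with $\int_{E_n}(|v|-h_nv)^+\,dm\le2^{-n}$. It follows that $\liminf h_nv\ge|v|$ a.e., and the sequence $nh_n$ contradicts (c).

(b)⇒(a). Put $v_1=v$. Choose a local piece $w_j$ of $v_j$ whose $L^1$-norm is at least half the supremum over all such pieces, and put $v_{j+1}=v_j-w_j$. By dominated convergence, $v_j$ tends to some $v_\infty\in L$, and $\sum\|w_j\|_1\le\|v\|_1$. A local piece of $v_\infty$ is a local piece of every $v_j$, so its $L^1$-norm is at most $2\|w_j\|_1\to0$. By (b), $v_\infty=0$.

(a)⇒(d)⇒(e). Let $v\in T$ and use the exhaustion (1). Every local piece $\theta v$ lies in $R$, and $(1-\theta)v\in T$. This gives (2). Now (e) follows from Lemma 3.2.

(c)⇒(f). Regard $L^p\times L^p$ as the $L^p$-space over two copies of $\Omega$. The subspace $\hat L=\{(y,z)\mid y+z\in L\}$ is the annihilator of $\{(h,h)\mid h\in M\}$. Let $(y,z)\in\hat L$, and suppose that $h_ny\to\infty$ on $\{y\ne0\}$ and $h_nz\to\infty$ on $\{z\ne0\}$. Then $h_n(y+z)\to\infty$ on the union of these sets. By (c), $y+z=0$, so the union is null. Hence $\hat L$ satisfies (c), and therefore (d). Lemma 3.2 yields (f).

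(f)⇒(g) is the theorem of Mignot and Haraux, see [18, Theorem 5.2].

It remains to show that (e), (f) and (g) fail if (c) fails. Let $v\neq0$ and $h_n$ violate (c). For a measurable function $0<s\le1$, put
$$K_1=\{\theta v\mid0\le\theta\le s\},\qquad K_2=\{\theta v\in L^p\mid\theta\ge0\},$$
and define $\hat C$ with $w=0$.

*Failure of* (e) *and* (f). Take $s=(1+\sup_n(h_nv)^-)^{-1}$. If $\theta v\in K_1\cap L$, then $\theta h_nv\ge-1$ and $\int\theta h_nv\,dm=0$. Fatou's lemma forces $\theta v=0$. So $K_1\cap L=\{0\}$, although $v\in\mathcal T_{K_1}(0)\cap L$. Thus (e) fails.

Next, $\lambda=(0,-\operatorname{sgn}v)$ belongs to $\mathcal T_{\hat C}(0)^\circ$, and $\mathcal R_{\hat C}(0)\cap\lambda^\perp=\{0\}$. But the radial directions $(v1_{\{s\ge1/n\}},v1_{\{s<1/n\}})$ converge to $(v,0)\in\lambda^\perp$. Thus (f) fails.

*Failure of* (g). The sets $E_n=\{h_jv\ge|v|\text{ for all }j\ge n\}$ form an exhaustion. After passing to a subsequence of the pairs $(E_n,h_n)$, we have $\|h_n1_{\Omega\setminus E_{n+1}}\|_2\le1/n$. Choose $H_n\ge1$ with $\|h_n1_{\{|h_n|>H_n\}}\|_2\le1/n$, and put $S_n=E_{n+1}\setminus E_n$. Every $\zeta\in K_2\cap L$ satisfies $h_n\zeta\ge|\zeta|$ on $E_n$ and $\int h_n\zeta\,dm=0$. Therefore
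$$\int_{E_n}|\zeta|\,dm\le H_n\int_{S_n}|\zeta|\,dm+\frac2n\|\zeta\|_2.\tag{3}$$
Define
$$\omega_1=1,\qquad t_n=\frac{\omega_n}{nH_n},\qquad s_n=\frac{t_n}{nH_n},\qquad\omega_{n+1}=\frac{s_n}{n}.$$
Let $s=s_n$ and $\omega=\omega_n$ on $S_n$, and $s=\omega=1$ on $E_1$. The projection of $\lambda=(0,-\omega\operatorname{sgn}v)$ onto $\hat C$ is $0$. The projection of $\lambda+t(v,0)$ is $t(y_t,z_t)$, where $(y_t,z_t)$ minimizes
$$\Phi_t(y,z)=\tfrac12\|y-v\|_2^2+\tfrac12\|z\|_2^2+\frac1t\int\omega|z|\,dm$$
over $t^{-1}\hat C$.

For $t=s_n$, the pair $(v1_{E_{n+1}},v1_{\Omega\setminus E_{n+1}})$ is feasible, with value at most $\|v1_{\Omega\setminus E_{n+1}}\|_2^2+\|v\|_1/n$. So $y_t+z_t\to v$ along this sequence.

For $t=t_n$, comparison with $(0,0)$ shows that $\zeta=y_t+z_t$ is bounded in $L^2$ and that
$$\int_{S_n}|\zeta|\,dm\le\frac{s_n}{t_n}\|v\|_1+\frac{t_n}{2\omega_n}\|v\|_2^2=O\Big(\frac1{nH_n}\Big).$$
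By (3), $y_t+z_t\to0$ in $L^1$ along this sequence. Hence the difference quotients do not converge. □

The second variable in (f) and (g) cannot be omitted. The constants in $L^p(0,1)$ do not have the CDP, but they meet every set with bounds in an interval.

## 4. Constraints that admit all bounds

### 4.1. Networks

We regard $\Omega$ as a set of edges. Let $N$ be a measurable space of nodes, and let $\sigma,\tau\colon\Omega\to N$ be measurable maps giving the tail and the head of an edge. A function $v\in L^p$ is a *circulation* if
$$\int(\phi\circ\tau-\phi\circ\sigma)\,v\,dm=0\qquad\text{for all bounded measurable }\phi\colon N\to\mathbb R.$$
The flows with prescribed supplies and demands, if there are any, form a translate of the space of circulations.

**Theorem 4.1.** *Let $\Omega_r\in\Sigma$ be such that the image of $m|_{\Omega_r}$ under $(\sigma,\tau)$ is absolutely continuous with respect to $\nu\otimes\nu$, for some finite measure $\nu$ on $N$. Then the space $L$ of circulations has the CDP if and only if $L_0=\{v\in L\mid v=0\text{ on }\Omega_r\}$ has it. In particular, $L$ has the CDP if $\Omega_r=\Omega$.*

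*Proof.* Pieces of elements of $L_0$ lie in $L_0$, which gives necessity. For sufficiency we verify (c). Let $v\in L$, and let $h_n=\phi_n\circ\tau-\phi_n\circ\sigma$ satisfy $h_nv\to\infty$ on $\{v\ne0\}$. It suffices to show $v\in L_0$. Then (c) for $L_0$, with its full annihilator in the role of $M$, gives $v=0$.

Interchange $\sigma$ and $\tau$ on $\{v<0\}$. This preserves the absolute continuity. With $\gamma=|v|m$, the maps $\sigma$ and $\tau$ now have the same image measure under $\gamma$, and $\phi_n\circ\tau-\phi_n\circ\sigma\to+\infty$ holds $\gamma$-a.e. Define a product measurable preorder on $N$ by
$$\xi\preceq\eta\quad:\Longleftrightarrow\quad\inf_n\big(\phi_n(\eta)-\phi_n(\xi)\big)>-\infty.$$
For $\gamma$-a.e. edge $e$, we have $\sigma(e)\preceq\tau(e)$ but not $\tau(e)\preceq\sigma(e)$. If $r\colon N\to\mathbb R$ is bounded, measurable and monotone for $\preceq$, then $r\circ\tau-r\circ\sigma$ has one sign and integral zero. Thus
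$$r\circ\sigma=r\circ\tau\qquad\gamma\text{-a.e.}\tag{4}$$

Call two nodes equivalent if each precedes the other. At most countably many classes have positive $\nu$-measure. Let $U$ be their union and let $\zeta_j$ be representatives. Apply (4) to the indicators of the sets $\{\xi\mid\xi\preceq\zeta_j\}$. For $\gamma$-a.e. $e$, the relation $\sigma(e)\in U$ would give $\tau(e)\preceq\zeta_j\preceq\sigma(e)$ for some $j$. Hence $\sigma(e)\notin U$ for $\gamma$-a.e. $e$.

Next, apply (4) to $r(\xi)=\nu(\{\zeta\mid\zeta\preceq\xi\})$. We find that $(\sigma,\tau)$ takes its values $\gamma$-a.e. in
$$D=\{(\xi,\eta)\mid\xi\notin U,\ \xi\preceq\eta,\ r(\xi)=r(\eta)\}.$$
Fix $\eta$ and consider the section $D_\eta=\{\xi\mid(\xi,\eta)\in D\}$. If $\xi\in D_\eta$, the predecessors of $\xi$ form a subset of full measure in the set of predecessors of $\eta$. So $\nu$-a.e. element of $D_\eta$ precedes $\xi$. By Fubini's theorem and symmetry, almost every pair in $D_\eta\times D_\eta$ is equivalent. But the class of every $\xi\in D_\eta$ is $\nu$-null, and therefore $\nu(D_\eta)=0$. Consequently $(\nu\otimes\nu)(D)=0$, which implies $\gamma(\Omega_r)=0$. □

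Some hypothesis is needed. On the circle, with $\sigma$ the identity and $\tau$ an irrational rotation, the circulations are the constants.

From now on, for a product of probability spaces $(\Omega_i,m_i)$, we write $m_{-i}$ for the product of all factors except $m_i$. The $i$-th *marginal* of $v$ is the function $\int v\,dm_{-i}$ on $\Omega_i$.

**Corollary 4.2.** *Let $m=m_1\otimes m_2$ and denote the marginals of $v$ by $A_1v$ and $A_2v$. The space $\ker A_1\cap\ker A_2\subset L^p$ has the CDP. Moreover, for all sets with bounds $K\subset L^p(m)$ and $K_i\subset L^p(m_i)$, the set*
$$C=\{u\in K\mid A_1u\in K_1,\ A_2u\in K_2\}$$
*is $n$-polyhedric for every $n$, and $\mathcal T_C(u)=\{v\in\mathcal T_K(u)\mid A_iv\in\mathcal T_{K_i}(A_iu),\ i=1,2\}$ for all $u\in C$.*

*Proof.* For the first claim, take the disjoint union $N=\Omega_1\sqcup\Omega_2$, let the edge $(x_1,x_2)$ lead from $x_1$ to $x_2$, and put $\nu=m_1+m_2$.

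For the second claim, add a node $*$, edges from $*$ to each $x_1$ (with measure $m_1$), and edges from each $x_2$ to $*$ (with measure $m_2$). Theorem 4.1 applies with $\nu=m_1+m_2+\delta_*$. The map $v\mapsto(v,A_1v,A_2v)$ is an isomorphism of $L^p(m)$ onto the space of circulations. It carries $C$ onto the intersection of this space with $K\times K_1\times K_2$. The claim follows from Theorem 3.4 and Lemma 3.2, since functionals on a closed subspace extend to the whole space. □

### 4.2. Conditional constraints

**Proposition 4.3.** *Let $\Sigma\supset\mathcal G_1\supset\dots\supset\mathcal G_l$ be $\sigma$-algebras and $g_1,\dots,g_l\in L^{p'}$. Then the space $\{v\in L^p\mid\mathbb E[g_iv\mid\mathcal G_i]=0,\ i=1,\dots,l\}$ has the CDP.*

*Proof.* Let $L_i$ be defined by the first $i$ constraints. The space $L_0=L^p$ has the CDP. Assume that $L_{i-1}$ has it, and note that $L_{i-1}$ is stable under multiplication by bounded $\mathcal G_i$-measurable functions. We verify (b) for $L_i$.

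Write a non-zero $v\in L_i$ as a sum of local pieces $w_j\in L_{i-1}$, and put $c_j=\mathbb E[g_iw_j\mid\mathcal G_i]$. Then $\sum_jc_j=0$ a.e. If all $c_j$ vanish, any non-zero $w_j$ will do. Otherwise, $E=\{c_jc_{j'}<0\}$ has positive measure for some $j,j'$. In this case
$$1_E\,\frac{|c_{j'}|w_j+|c_j|w_{j'}}{|c_j|+|c_{j'}|}$$
is a non-zero local piece of $v$ in $L_i$. □

This covers martingale densities over a finite horizon, for increments in $L^{p'}$. It also covers space-time controls whose spatial mean is prescribed at almost every time.

## 5. Several marginals

### 5.1. The case $p\ge2$

Let $m=m_1\otimes\dots\otimes m_k$ be a product of $k\ge2$ probability measures. We allow measurable weights $g_i\colon\Omega\to\mathbb R^{d_i}$ with $|g_i|\le1$, and put
$$A_iv=\int vg_i\,dm_{-i},\qquad L=\{v\in L^p\mid A_1v=\dots=A_kv=0\}.$$
Ordinary marginals correspond to $g_i=1$.

**Theorem 5.1.** *Let $p\ge2$, let $K$ be a set with bounds and $u\in K$. Suppose that there are $s\in L^p$ with $s\ge0$ and $u\pm s\in K$, and $\delta\in(0,1)$, such that for all $i$*
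$$\rho_i:=\int s\,dm_{-i}\ge\delta,\qquad G_i:=\frac1{\rho_i}\int g_ig_i^\top s\,dm_{-i}\ge\delta I.\tag{5}$$
*Then $(K,L)$ is regular at $u$.*

For the proof, put $\pi=sm$ and $\mu_i=\rho_im_i$. Let $Z=\prod_iL^1(\mu_i;\mathbb R^{d_i})$ with the sum norm, and define
$$B\colon Z\to L^1(\pi),\qquad(Bf)(x)=\sum_{i=1}^kf_i(x_i)\cdot g_i(x).$$
With $\hat Av=(A_iv/\rho_i)_i$, the adjoint is $B^\star\beta=\hat A(\beta s)$.

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, $B$ has a finite-dimensional kernel and a closed range.*

*Proof.* It suffices to show that every sequence $f^n$ with $\|f^n\|_Z\le1$ and $Bf^n\to0$ has a convergent subsequence. Below, $c$ denotes constants depending only on $k$ and $\delta$.

*Step 1: uniform integrability.* The function $\varpi(r)=\sup\{\|s1_E\|_2\mid m(E)\le r\}$ is non-decreasing and tends to zero as $r\to0$. Let $\|f\|_Z\le1$ and put
$$H_i(t)=\{|f_i|>t\},\qquad S(t)=\sum_i\mu_i(H_i(t)).$$
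Then $\int_0^\infty S\,dt\le1$ and $m_i(H_i(t))\le S(t)/\delta\le1/(\delta t)$. For $i\ne j$, the Cauchy–Schwarz inequality gives
$$\pi\big(x_i\in H_i(t),\ x_j\in H_j(t)\big)\le\varpi\Big(\frac1{\delta t}\Big)\frac{S(t)}{\delta}.\tag{6}$$
By (5) and $|g_i|\le1$, for almost every $x_i$ and every vector $\xi\ne0$, the event $|\xi\cdot g_i|>\delta|\xi|/2$ has probability at least $\delta/2$ under the measure $s(x_i,\cdot)m_{-i}/\rho_i(x_i)$.

Let $\kappa=2k/\delta$ and $x_i\in H_i(\kappa t)$, and take $\xi=f_i(x_i)$. On this event $|f_i\cdot g_i|>kt$. So either $|Bf|>t$, or $x_j\in H_j(t)$ for some $j\neq i$. Together with (6), this yields
$$S(\kappa t)\le c\,\pi(|Bf|>t)+c\,\varpi\Big(\frac1{\delta t}\Big)S(t).$$
Integration over $t>r$ gives
$$\sum_i\big\|(|f_i|-\kappa r)^+\big\|_{L^1(\mu_i)}\le c\,\|Bf\|_{L^1(\pi)}+c\,\varpi\Big(\frac1{\delta r}\Big).$$
Hence the sequence $f^n$ is uniformly integrable.

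*Step 2: compactness.* We have
$$\frac{A_i(s\,Bf)}{\rho_i}=G_if_i+\sum_{j\ne i}J_{ij}f_j,\qquad J_{ij}f_j=\frac1{\rho_i}\int g_ig_j^\top f_j(x_j)\,s\,dm_{-i}.$$
For $f=f^n$, the left-hand side tends to zero in $L^1(\mu_i)$. The operator $J_{ij}$ is a contraction from $L^1(\mu_j)$ to $L^1(\mu_i)$. It is also a Hilbert–Schmidt operator from $L^2(\mu_j)$ to $L^2(\mu_i)$, since its kernel has norm at most $\|s\|_2/\delta$ in $L^2(\mu_i\otimes\mu_j)$.

By Step 1, for every $\varepsilon>0$ the functions $f_j^n$ lie within $L^1$-distance $\varepsilon$ of a bounded subset of $L^\infty$. So $\{J_{ij}f_j^n\}_n$ is totally bounded in $L^1(\mu_i)$. Since $|G_i^{-1}|\le1/\delta$, the same is true for $\{f_i^n\}_n$. □

*Proof of Theorem 5.1.* By the closed range theorem, the range of $B^\star$ is the annihilator of $\ker B$ in $Z^\star=\prod_iL^\infty(\mu_i;\mathbb R^{d_i})$. Choose a finite-dimensional complement $W\subset Z^\star$ of this range, and put
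$$L'=\{v\in L^p\mid\hat Av\in W\}.$$
The map $\hat A\colon L^p\to Z$ is continuous. So $L'$ is closed, and $L$ is the intersection of $L'$ with finitely many closed hyperplanes. By Lemma 3.2, it suffices to prove that $(K,L')$ is regular at $u$. Let $v\in\mathcal T_K(u)\cap L'$.

*Step 1: a truncation with bounded marginals.* For $j\in\mathbb N$, use (1) to find a set $N_j$ with $m(N_j)\le j^{-4}$ and $v1_{\Omega\setminus N_j}\in\mathcal R_K(u)$. Define
$$O_{i,j}=\Big\{x_i\ \Big|\ \int v^2\,dm_{-i}>j^2\ \text{ or }\int1_{N_j}\,dm_{-i}>j^{-2}\Big\}.$$
With $\Gamma=1+\|v\|_2^2$, Markov's inequality gives $m_i(O_{i,j})\le\Gamma j^{-2}$. Let $F_j$ be the set of all $x\notin N_j$ with $x_i\notin O_{i,j}$ for every $i$, and put $v_j=v1_{F_j}$. Then $v_j\in\mathcal R_K(u)$, $v-v_j\in\mathcal T_K(u)$, and $v_j\to v$ in $L^p$.

On $O_{i,j}$ we have $A_iv_j=0$. For $x_i\notin O_{i,j}$, the section of $\Omega\setminus F_j$ at $x_i$ has measure at most $k\Gamma j^{-2}$. By the Cauchy–Schwarz inequality,
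$$|A_i(v-v_j)(x_i)|\le j\,(k\Gamma j^{-2})^{1/2}=(k\Gamma)^{1/2}.$$
Since $\hat Av\in Z^\star$ and $\rho_i\ge\delta$, the sequence $\hat Av_j$ is bounded in $Z^\star$.

*Step 2: correction.* The open mapping theorem provides a bounded sequence $\beta_j\in L^\infty$ with $\hat Av_j-B^\star\beta_j\in W$, that is, $v_j-\beta_js\in L'$. A subsequence of $\beta_j$ converges weakly in $L^2$, and hence weakly-$\star$ in $L^\infty$, to some $\beta$. Then $v-\beta s\in L'$, and so $\beta s\in L'$.

Put $w_j=v_j-(\beta_j-\beta)s$. Every bounded multiple of $s$ is a radial direction of $K$ at $u$. Therefore
$$w_j\in\mathcal R_K(u)\cap L',\qquad v-w_j\in\mathcal T_K(u)\cap L',\qquad w_j\rightharpoonup v.$$
The set in (2) is convex, so Mazur's lemma completes the proof. □

**Corollary 5.3.** *Let $p\ge2$, and let $\rho_i\in L^p(m_i)$ be bounded away from zero. Then the set of all non-negative $u\in L^p(m)$ with marginals $\rho_1,\dots,\rho_k$ is $n$-polyhedric for every $n$.*

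*Proof.* Apply Theorem 5.1 with $K=\{y\ge0\}$, $g_i=1$ and $s=u$, and then Lemma 3.2. □

The weights also cover martingale transport between bounded subsets of $\mathbb R^d$. Take $k=2$, $g_2=1$, and let $g_1$ be a small multiple of $(1,x_2-x_1)$. With $s=u$, condition (5) holds at every martingale plan whose marginals are bounded away from zero and whose conditional covariance of $x_2$ given $x_1$ is uniformly positive definite.

### 5.2. Counterexamples

**Theorem 5.4.** *Let $k\ge3$ and $\Omega=[0,1]^k$ with Lebesgue measure. The set $C$ of all elements of $K$ with prescribed marginals fails to be polyhedric in each of the following cases.*

(i) *$K=\{y\ge0\}$, all marginals equal $1$, and $p<2$.*

(ii) *$K=\{y\ge0\}$, the marginals are suitable bounded positive functions, and $p$ is arbitrary.*

(iii) *$K=\{0\le y\le b\}$ with a suitable $b\in L^\infty$, all marginals equal $1$, and $p$ is arbitrary.*

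*In cases* (ii) *and* (iii) *with $p=2$, the projection onto $C$ fails to be directionally differentiable at some point.*

*Proof.* Let $L$ be the space of functions with vanishing marginals. All functions that we construct depend only on $x_1,x_2,x_3$, so their remaining marginals equal their integral.

*Step 1: construction.* Put $\alpha_n=2^{-n/4}$ for $n\ge1$. Put $\varepsilon_n=16^{-n}$ for $n\in\{4,4^2,4^3,\dots\}$, and $\varepsilon_n=2^{-n}$ for all other $n\ge0$. Define $c$ by $3c(\sum\alpha_n+\sum\varepsilon_n)=1$. Up to a null set, partition $[0,1]$ into intervals $I_0$ and $I_n^\pm$, $n\geq1$, of lengths
$$|I_0|=c\Big(2\varepsilon_0+\sum_n\alpha_n\Big),\qquad|I_n^+|=c(\alpha_n+2\varepsilon_n),\qquad|I_n^-|=c(\alpha_n+\varepsilon_{n-1}).$$
Let $e_0$ and $e_n^\pm$ be the uniform probability densities on these intervals, and put $e_0^+=e_0$.

For probability densities $f,g,h$, write
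$$[f,g,h]=f\otimes g\otimes h+g\otimes h\otimes f+h\otimes f\otimes g.$$
Each of the first three marginals of this function equals $f+g+h$. Define
$$\varphi_n=[e_n^+,e_n^-,e_0]\ \ (n\ge1),\qquad\psi_n=[e_{n+1}^-,e_n^+,e_n^+]\ \ (n\ge0),\qquad\chi_n=[e_n^-,e_0,e_0]\ \ (n\ge2).$$
The sets on which these functions are positive are pairwise disjoint. Denote them by $P_n$ for $\varphi_n$ and $Q_n$ for $\psi_n$, and let $P$ be the union of all $P_n$ and $Q_n$. Since $|I_n^\pm|\asymp2^{-n/4}$, the sup norms of $\varphi_n,\psi_n,\chi_n$ are of order $2^{n/2},2^{3n/4},2^{n/4}$.

Adding up marginals shows that, for $N\ge2$,
$$w_N=\sum_{n=1}^{N-1}2^{1-n}\varphi_n-\sum_{n=0}^{N-1}2^{-n}\psi_n+2^{1-N}\chi_N\in L.$$
These functions converge uniformly to
$$v=\sum_{n\ge1}2^{1-n}\varphi_n-\sum_{n\ge0}2^{-n}\psi_n.$$
The function $v$ vanishes outside $P$, and $\int_{Q_0}v\,dm=-3$. The base points are
$$u^{(1)}=c\sum_{n\ge1}\alpha_n\varphi_n+c\sum_{n\ge0}\varepsilon_n\psi_n,\qquad u^{(2)}=\sum_{n\ge1}2^{-n}\varphi_n+\sum_{n\ge0}\varepsilon_n\psi_n.$$
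The marginals of $u^{(1)}$ equal $1$, by the choice of the lengths. As $\|\alpha_n\varphi_n\|_p^p\asymp2^{n(p-2)/4}$, we have $u^{(1)}\in L^p$ for $p<2$. The function $u^{(2)}$ is bounded and has positive marginals. We take $u=u^{(1)}$ in case (i), and $u=u^{(2)}$ with its own marginals in case (ii).

*Step 2: a rigidity estimate.* Let $z\in L$, and put
$$a_n=\int_{P_n}z\,dm,\qquad b_n=\int_{Q_n}z\,dm,\qquad\eta=\int_{\Omega\setminus P}|z|\,dm.$$
For $n\ge1$, test $z$ with $\sum_{i=1}^31_{I_n^+}(x_i)$ and with $\sum_{i=1}^31_{I_n^-}(x_i)$. This shows that $a_n+2b_n$ and $a_n+b_{n-1}$ are, up to sign, the integrals over $\Omega\setminus P$ of $z$ times these two functions. Their difference is bounded by $3$, so $|b_{n-1}-2b_n|\le3\eta$. Consequently,
$$b_0\ge2^N(b_N-3\eta)\qquad\text{for all }N.\tag{7}$$

*Step 3: failure of polyhedricity.* The functional $\lambda=-1_{\Omega\setminus P}$ belongs to $\mathcal T_C(u)^\circ$. Each $w_N$ is a radial direction, so $v\in\mathcal T_C(u)\cap\lambda^\perp$.

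Now let $z\in\mathcal R_C(u)\cap\lambda^\perp$. Then $z\ge-\gamma u$ for some $\gamma>0$, and $\eta=0$. Thus $b_N\ge-3\gamma\varepsilon_N$. Letting $N=4^j\to\infty$ in (7) gives $\int_{Q_0}z\,dm\ge0$. Hence $v$ is not a limit of such $z$.

*Step 4: failure of differentiability.* Let $p=2$ and $u=u^{(2)}$. The projection of $u+\lambda$ is $u$. The projection of $u+\lambda+tv$ is $u+tz_t$, where $z_t$ minimizes
$$\tfrac12\|z-v\|_2^2+\frac1t\int_{\Omega\setminus P}z\,dm\qquad\text{subject to }z\in L,\ u+tz\ge0.$$
Note that feasible $z$ are non-negative outside $P$.

For $t=8^{-4^j}$ and $N=4^{j+1}$, the function $w_N$ is feasible, and its second term equals $6\cdot2^{-4^j}$. So $z_t\to v$ along this sequence.

For $N=4^j$ and $t=4^{-N}$, comparison with $z=0$ gives $\eta\le t\|v\|_2^2/2$ for $z_t$. Feasibility gives $b_N\ge-3\varepsilon_N/t=-3\cdot4^{-N}$. By (7), $\liminf\int_{Q_0}z_t\,dm\ge0$ along this sequence. Hence $z_t$ has no limit as $t\searrow0$, not even a weak one.

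*Step 5: case* (iii). Take $b=1+u^{(2)}$. The isometry $y\mapsto b-y$ maps $C$ onto the set from case (ii) with the additional constraint $y\le b$. For $y=u^{(2)}+tz$ this constraint reads $tz\le1$. For small $t$ it is satisfied by $z=0$ and by all $w_N$. So Steps 3 and 4 apply without change. □

By Theorem 3.4 and Lemma 3.2, the space $L$ in this proof does not have the CDP for any $p$. Combining Corollaries 4.2 and 5.3 with Theorem 5.4(i), we obtain the threshold announced in the title.

**Corollary 5.5.** *Let $k\ge2$ and $1\le p<\infty$. The set of non-negative functions in $L^p([0,1]^k)$ whose marginals all equal $1$ is polyhedric if and only if $k=2$ or $p\ge2$.*

### 5.3. Summary

| Linear constraints | Bounds | Exponent | Always polyhedric |
|---|---|---|---|
| two marginals, absolutely continuous networks | arbitrary | all $p$ | ✓ |
| nested conditional constraints | arbitrary | all $p$ | ✓ |
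| $k\ge3$ marginals, bounded away from zero | $y\ge0$ | $p\ge2$ | ✓ |
| $k\ge3$ uniform marginals | $y\ge0$ | $p<2$ | ✗ |
| $k\ge3$ positive marginals | $y\ge0$ | all $p$ | ✗ |
| $k\ge3$ uniform marginals | $0\le y\le b$ | all $p$ | ✗ |

Table 5.1: Polyhedricity under infinitely many linear constraints.

## 6. Applications

In this section, $K$ is a set with bounds, $u\in K$ and $C=K\cap(u+L)$. We assume that $L$ has the CDP or that the hypotheses of Theorem 5.1 hold at $u$.

### 6.1. The critical cone

Although no multipliers are used, the critical cone has a pointwise description. Let $\mathcal A=\{u=a\}\cup\{u=b\}$ be the active set.

**Proposition 6.1.** *For every $\lambda\in\mathcal T_C(u)^\circ$ there is a measurable set $\mathcal A_s\subset\mathcal A$ such that*
$$\mathcal K_C(u,\lambda)=\{v\in\mathcal T_K(u)\cap L\mid v=0\text{ on }\mathcal A_s\}.$$

*Proof.* Critical directions cannot cancel each other on $\mathcal A$. By summing a maximizing sequence with small positive weights, we find a critical direction $v^*$ that maximizes $m(\mathcal A\cap\{v\neq0\})$. Put $\mathcal A_s=\mathcal A\cap\{v^*=0\}$. The inclusion "$\subset$" follows from maximality.

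For the converse, consider the set with bounds $K'=\{y\in K\mid|y-u|\le|v^*|\text{ on }\mathcal A\}$. The pair $(K',L)$ is regular at $u$. In the setting of Theorem 5.1 this holds because $s=0$ on $\mathcal A$. So the right-hand side of the claim, which equals $\mathcal T_{K'}(u)\cap L$, is the closure of $\mathcal R_{K'}(u)\cap L$. For $w$ in the latter cone and large $n$, both $w$ and $nv^*-w$ belong to $\mathcal T_C(u)$. Since $\langle\lambda,v^*\rangle=0$, this forces $\langle\lambda,w\rangle=0$. □

### 6.2. Directional differentiability

Let $p=2$. The following version of the Mignot–Haraux theorem also allows the right-hand side of the linear constraints to move.

**Theorem 6.2.** *Let $u$ be the projection of $f\in L^2$ onto $C$, and put $\mathcal K=\mathcal K_C(u,f-u)$. Let $h\in L^2$ and $\pm d\in\mathcal R_K(u)$. For small $t>0$, let $u_t$ be the projection of $f+th$ onto $K\cap(u+td+L)$. Then*
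$$\frac{u_t-u}{t}\to d+\operatorname{Proj}_{\mathcal K}(h-d)\qquad\text{in }L^2\text{ as }t\searrow0.$$

*Proof.* Put $\lambda=f-u$ and $z_t=(u_t-u)/t-d$. Then $z_t\in\mathcal R_K(u)\cap L$, so $\langle\lambda,z_t\rangle\le0$. Moreover, $z_t$ minimizes
$$\Phi_t(z)=\tfrac12\|z+d-h\|_2^2-t^{-1}\langle\lambda,z\rangle$$
among all $z\in L$ with $u+t(d+z)\in K$. Every $z\in\mathcal R_C(u)\cap\lambda^\perp$ is feasible for small $t$, and these $z$ are dense in $\mathcal K$ by polyhedricity. Thus
$$\limsup_{t\searrow0}\Phi_t(z_t)\le\tfrac12\operatorname{dist}(h-d,\mathcal K)^2.$$
It follows that $z_t$ is bounded and that $\langle\lambda,z_t\rangle\to0$. Every weak accumulation point therefore lies in $\mathcal K$ and equals $\operatorname{Proj}_{\mathcal K}(h-d)$. The same inequality gives convergence of $\|z_t+d-h\|_2$ to the distance, and hence strong convergence. □

Consider quadratically regularized transport on a product of $k$ probability spaces, with a cost $c\in L^2$ and $\varepsilon>0$:
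$$\text{minimize }\int cy\,dm+\frac\varepsilon2\|y\|_2^2\quad\text{over all }y\in K\text{ with marginals }\rho_1,\dots,\rho_k.\tag{8}$$
We assume that (8) is feasible. Its solution $u$ is the projection of $-c/\varepsilon$ onto the feasible set.

**Corollary 6.3.** *Assume that* (I) *$k=2$ and $K$ is any set with bounds, or* (II) *$k\geq2$, $K=\{y\ge0\}$ and all $\rho_i$ are bounded away from zero. Then $c\mapsto u$ is Hadamard directionally differentiable at every $c\in L^2$. The derivative in direction $\dot c$ is $\operatorname{Proj}_{\mathcal K}(-\dot c/\varepsilon)$, where $\mathcal K=\mathcal K_C(u,-c/\varepsilon-u)$.*

*In case* (II), *the tuples $f_i\in L^1(\rho_im_i)$ with $\sum_if_i(x_i)=0$ on $\{u>0\}$ form a finite-dimensional space. If $\gamma_i\in L^\infty(m_i)$ satisfy $\sum_i\int f_i\gamma_i\rho_i\,dm_i=0$ for all these tuples, then the solution is also right differentiable at $t=0$ along the data $c+t\dot c$ and $(1+t\gamma_i)\rho_i$.*

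*Proof.* The first part is Theorem 6.2 with $d=0$, together with the Lipschitz continuity of projections. For the second part, apply Lemma 5.2 with $s=u$ and $g_i=1$. The space in question is $\ker B$, so $(\gamma_i)_i=B^\star\beta$ for some bounded $\beta$. Now use Theorem 6.2 with $d=\beta u$. □

By Theorem 5.4, the first part fails for $k\ge3$ if the lower bound on the marginals is dropped or if capacities are admitted.

### 6.3. Optimality conditions

Let $p=2$. Since $C$ is polyhedric at $u$, we can apply the general results collected in [18, Section 5] and [3] directly to the constraint $y\in C$. The critical cone is given by Proposition 6.1.

First, let $J\colon L^2\to\mathbb R$ be twice Fréchet differentiable at $u$. Suppose that $-J'(u)\in\mathcal T_C(u)^\circ$ and that $J''(u)$ is a Legendre form. By [18, Theorem 5.7], local optimality of $u$ on $C$ implies $J''(u)v^2\ge0$ on $\mathcal K_C(u,-J'(u))$. Furthermore, quadratic growth at $u$ is equivalent to strict positivity for all non-zero $v$ in this cone. An example is the non-convex functional
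$$J(y)=\iint q(x,x')\,y(x)\,y(x')\,dm(x)\,dm(x')+\frac\varepsilon2\|y\|_2^2,\qquad q\in L^2(m\otimes m),$$
which arises in regularized Gromov–Wasserstein problems.

Second, let $J\colon L^2\times L^2\to\mathbb R$ be Fréchet differentiable, and let $(u,f)$ be a local minimizer of $J$ subject to $u=\operatorname{Proj}_C(f)$. Such problems occur when the cost in (8) is identified from an observed plan. By [18, Theorem 5.3], $(u,f)$ is strongly stationary:
$$-J_f\in\mathcal K_C(u,f-u),\qquad-J_u-J_f\in\mathcal K_C(u,f-u)^\circ.$$

## 7. Conclusions

In $L^p$ over a finite measure, with $p<\infty$, the conformal decomposition property identifies exactly the linear constraints for which the tangent cone formula holds with all bounds. It implies polyhedricity, and it holds for absolutely continuous networks and for nested conditional constraints. Three marginals lie outside this class. For non-negative densities with uniform marginals, polyhedricity then depends on the exponent, with the threshold $p=2$.

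Our arguments use truncation by characteristic functions and do not extend to Sobolev spaces. We also leave open whether martingale transport polytopes are polyhedric at plans with degenerate conditional covariance.

## References

[1] M. Beiglböck, M. Goldstern, G. Maresch, W. Schachermayer: Optimal and better transport plans, J. Functional Analysis 256 (2009) 1907–1927.

[2] S. Bianchini, L. Caravenna: On the extremality, uniqueness and optimality of transference plans, Bull. Inst. Math. Acad. Sinica (N.S.) 4 (2009) 353–454.

[3] J. F. Bonnans, A. Shapiro: Perturbation Analysis of Optimization Problems, Springer (2000).

[4] J. M. Borwein, A. S. Lewis: Decomposition of multivariate functions, Canadian J. Math. 44 (1992) 463–482.

[5] G. Carlier, M. Laborde: A differential approach to the multi-marginal Schrödinger system, SIAM J. Math. Analysis 52 (2020) 709–717.

[6] C. Christof, G. Wachsmuth: On the non-polyhedricity of sets with upper and lower bounds in dual spaces, GAMM-Mitteilungen 40 (2018) 339–350.

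[7] R. C. Dalang, A. Morton, W. Willinger: Equivalent martingale measures and no-arbitrage in stochastic securities market models, Stochastics Stochastics Rep. 29 (1990) 185–201.

[8] J. A. De Loera, S. Onn: All linear and integer programs are slim 3-way transportation programs, SIAM J. Optimization 17 (2006) 806–821.

[9] A. González-Sanz, E. del Barrio, M. Nutz: Sample complexity of quadratically regularized optimal transport, preprint (2025).

[10] A. Haraux: How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, J. Math. Soc. Japan 29 (1977) 615–631.

[11] Yu. Kabanov, C. Stricker: On equivalent martingale measures with bounded densities, in: Séminaire de Probabilités XXXV, Lecture Notes in Math. 1755, Springer (2001) 139–148.

[12] J. Korman, R. J. McCann: Optimal transportation with capacity constraints, Trans. Amer. Math. Soc. 367 (2015) 1501–1521.

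[13] D. A. Lorenz, P. Manns, C. Meyer: Quadratically regularized optimal transport, Appl. Math. Optimization 83 (2021) 1919–1949.

[14] L. Lovász: Flows on measurable spaces, Geom. Funct. Analysis 31 (2021) 402–437.

[15] F. Mignot: Contrôle dans les inéquations variationelles elliptiques, J. Functional Analysis 22 (1976) 130–185.

[16] R. T. Rockafellar: The elementary vectors of a subspace of $\mathbb R^N$, in: Combinatorial Mathematics and its Applications, Univ. of North Carolina Press (1969) 104–127.

[17] G. Simons: An unexpected expectation, Ann. Probability 5 (1977) 157–158.

[18] G. Wachsmuth: A guided tour of polyhedric sets: basic properties, new results on intersections, and applications, J. Convex Analysis 26 (2019) 153–188.

[19] G. Wachsmuth: No-gap second-order conditions under $n$-polyhedric constraints and finitely many nonlinear constraints, arXiv:1902.07750 (2019).
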